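# Consistent Interpolating Ensembles on Unknown Manifolds, and the Limits of Fixed Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Scott asked for a fixed weighted ensemble of histogram classifiers that interpolates and is consistent on a Riemannian manifold, and they found one for the sphere. We solve this problem for all manifolds at once. One explicit ensemble on $\mathbb R^D$ interpolates and is consistent for every distribution with a density on any $C^1$ submanifold, and for all countable mixtures of these. It does not depend on the manifold, its dimension, or the sample size. If arbitrary kernels are allowed, one kernel serves every distribution satisfying a logarithmic moment condition. We also show that the manifold-Hilbert kernel is itself an ensemble on every Riemannian manifold. Finally, we prove that no fixed kernel is consistent for all nonatomic distributions, and that the excess risks $\mathcal E_n$ of a consistent one satisfy $\sum_n\mathcal E_n/n=\infty$ on every noisy problem. This rate barrier is sharp.

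## 1 Introduction

Random forests and AdaBoost often fit noisy labels exactly and still predict well [22]. Wang and Scott [21] proposed a tractable model of this behavior: an infinite weighted ensemble of histogram classifiers, with partitions and weights fixed in advance. On the sphere they realized the kernel $\mathrm{dist}(x,z)^{-d}$ as such an ensemble. They then deduced consistency by extending a theorem of Devroye, Györfi and Krzyżak [10] to manifolds.

That construction relies on the geometry twice. The ensemble representation uses great-sphere cuts, which most manifolds lack. More seriously, consistency requires the exponent $d$ to equal the dimension of the data: larger and smaller exponents both fail [3]. When data lie on a manifold in $\mathbb R^D$, the manifold and its dimension are usually unknown, and a fixed ensemble has no parameter with which to adapt.

We show that neither needs to be known. We also identify two things that no fixed ensemble can do.

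### 1.1 Problem statement

Let $M$ be a Polish space, and let $(X_i,Y_i)_{i\le n}$ be i.i.d. copies of $(X,Y)\in M\times\{\pm1\}$. Write $\mu$ for the law of $X$ and $m(x):=\mathbb E[Y\mid X=x]$. **Throughout, $\mu$ has no atoms.**

A *fixed kernel* is a Borel function $K:M\times M\to\mathbb R\cup\{+\infty\}$ that is finite off the diagonal and depends on neither $n$ nor the data. Its classifier is $\mathrm{sgn}\,\hat u_n$, where $\mathrm{sgn}\,0:=1$ and
$$\hat u_n(x):=\sum_{i=1}^nY_iK(x,X_i).$$
If $K=+\infty$ on the diagonal, the classifier almost surely interpolates the training data. Its expected error exceeds the Bayes error by
$$\mathcal E_n:=\int|m(x)|\,\Pr\{\mathrm{sgn}\,\hat u_n(x)\ne\mathrm{sgn}\,m(x)\}\,\mu(dx).$$
We call $K$ *consistent for $\mu$* if $\mathcal E_n\to0$ for every law of $(X,Y)$ with marginal $\mu$. If it also interpolates, it is *interpolating-consistent for $\mu$*.

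A *weighted random partition* (WRP) [21] consists of partitions $\mathcal P_\theta$ of $M$, a law for $\theta$, and weights $\alpha(\theta)\ge0$. Let $\mathcal P[x]$ denote the cell containing $x$. The kernel of a WRP is
$$K(x,z)=\mathbb E_\theta\big[\alpha(\theta)\,\mathbb I\{z\in\mathcal P_\theta[x]\}\big].$$
For such a kernel, $\hat u_n$ is a weighted average of the histogram scores $\sum_iY_i\mathbb I\{X_i\in\mathcal P_\theta[x]\}$. Every sum $\sum_{k\ge0}w_k\mathbb I\{z\in\mathcal P_k[x]\}$ with $w_k\ge0$ is a WRP kernel: draw $k$ with probability $2^{-k-1}$ and put $\alpha(k)=2^{k+1}w_k$.

**Main problem.** For how large a class of marginals can one WRP, or one fixed kernel, be interpolating-consistent, and how fast can it learn?

### 1.2 Outline of approach and contributions

The Hilbert kernel works because halving a ball's radius multiplies the kernel by $2^d$ and the ball's mass by about $2^{-d}$. All scales therefore contribute equally. We replace balls by the cells of a binary tree, built so that nearly every split halves the mass on *every* manifold. The weight $2^k$ at depth $k$ is then correct in all dimensions. For the lower bounds, we use the fact that $n\mapsto\hat u_n(x)$ is a random walk.

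**Our contributions.**

1. One explicit WRP on $\mathbb R^D$ is interpolating-consistent on all $C^1$ submanifolds and rectifiable sets of all positive dimensions, and on their mixtures (Theorem 3.2).
2. One symmetric fixed kernel is interpolating-consistent whenever $\log^+(1/\|X_1-X_2\|)$ has a finite moment of some order greater than one (Theorem 5.1). No manifold structure is assumed.
3. The manifold-Hilbert kernel is exactly a WRP kernel on every Riemannian manifold (Theorem 6.1).
4. Every consistent fixed kernel has $\sum_n\mathcal E_n/n=\infty$ on each noisy problem, and this is sharp (Theorem 7.1 and Proposition 7.3). No fixed kernel is consistent for all nonatomic marginals (Theorem 7.4).

### 1.3 Related work

**Kernel regression.** Devroye et al. [10] proved that the Hilbert kernel is weakly consistent for densities on $\mathbb R^d$, and that almost sure convergence can fail. Mitra and Sire [17] obtained logarithmic rates for it. Barzilai, Kornowski and Shamir [3] analyzed the other powers of the distance. The consistent infinitely deep networks of Radhakrishnan, Belkin and Uhler [18] are also singular kernel classifiers tuned to the dimension. We know of no earlier fixed kernel shown to be consistent across dimensions, and of no earlier lower bound covering all fixed kernels.

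**Adaptive interpolators.** Singular kernels with a bandwidth or neighbor count depending on $n$ can attain polynomial rates [4, 5]. Arnould, Boyer and Scornet [2] proved consistency of interpolating median forests, whose partitions depend on the data. These rules are not fixed kernels.

**Random partition kernels.** The unweighted notion is due to Davies and Ghahramani [9]. The argument of [21] needs a random cut that separates two points with probability proportional to their distance. This forces the metric to have negative type, which fails on every compact, non-simply connected manifold of dimension at least two [15, 20]. Integrable negative powers of the geodesic distance need not even be positive definite [6]. Section 6 therefore uses a different mechanism.

**Borrowed tools.** Our striped cuts resemble the periodic one-bit quantizers of Boufounos [7]. The matrices in Section 5 are a form of the two-source extractors of Chor and Goldreich [8]. Lemma 4.1 follows the classical truncation proof of the weak law for infinite means [14, §VII.7].

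## 2 Background on Measures and Random Walks

Let $\mathcal C$ be the set of $C^1$ curves $\gamma:[0,1]\to\mathbb R^D$ with nowhere vanishing derivative.

**Definition 2.1.** A probability measure on $\mathbb R^D$ is *fibered* if it is absolutely continuous with respect to the law of $\Gamma(T)$, for some random element $\Gamma$ of $\mathcal C$ and an independent uniform $T\in[0,1]$.

This is a version of having an Alberti representation [1]. Fibered measures have no atoms, and the class is closed under countable mixtures.

**Example 2.2.** A $C^1$ submanifold of dimension $1\le d\le D$ is covered by countably many parametrized cubes $F([0,1]^d)$. Take $\Gamma(t)=F(t,S)$ with $S$ uniform on $[0,1]^{d-1}$. This shows that every distribution with a density on the submanifold is fibered. The same holds for densities with respect to Hausdorff measure on a countably $d$-rectifiable set, since countably many $C^1$ submanifolds cover such a set up to a null set [13, 3.2.29].

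Suppose nested finite Borel partitions $\mathcal P_k$ separate the points of a Polish space. Then they generate its Borel $\sigma$-algebra. By martingale convergence, the $\mu$-average of $f\in L^1(\mu)$ over $\mathcal P_k[x]$ tends to $f(x)$ for $\mu$-almost every $x$. We also use *Hunt's lemma* [11, §4.6]: if uniformly bounded $Z_k$ tend to $0$ almost surely and $(\mathcal G_k)$ is a filtration, then $\mathbb E[Z_k\mid\mathcal G_k]\to0$ almost surely.

**Theorem 2.3** ([19], [14, Ch. XII], [12]). *Let $S_n$ be a random walk whose step $\xi$ is not almost surely zero. Then one of the following holds almost surely: $S_n\to+\infty$, or $S_n\to-\infty$, or the walk oscillates, meaning $\limsup S_n=+\infty$ and $\liminf S_n=-\infty$. Moreover:*

1. *(Spitzer) $S_n\to+\infty$ if and only if $\sum_n\Pr\{S_n<0\}/n<\infty$.*
2. *If $\mathbb E|\xi|<\infty$, then $S_n\to+\infty$ if and only if $\mathbb E\xi>0$.*
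3. *(Erickson) Put $H_\pm(t):=\mathbb E\min(\xi^\pm,t)$. If $\mathbb E|\xi|=\infty$, then $S_n\to+\infty$ if and only if $\mathbb E\xi^+=\infty$ and $\mathbb E[\xi^-/H_+(\xi^-);\,\xi<0]<\infty$.*

## 3 The Tree-Hilbert kernel

Let $\kappa:=D+1$, and define frequencies and resolutions by
$$N_{k,i}:=2^{\kappa k(\kappa k+i)}\quad(0\le i\le D),\qquad r_k:=2^{-\kappa^2k(k+1)}.$$
They satisfy
$$\frac{N_{k,i-1}}{N_{k,i}}=N_{k,D}\,r_k=2^{-\kappa k},\qquad N_{k,0}\,r_k=2^{-\kappa^2k},\qquad N_{k,0}\,r_{k-1}=2^{\kappa^2k}.\tag{1}$$
Let $t_k$ be the fractional part of $k\sqrt2$, and put $v_k:=(1,t_k,\dots,t_k^{D-1})$. Fix a sequence $h_1,h_2,\dots$ listing all affine functions on $\mathbb R^D$ with rational coefficients, padded with zero functions so that $h_j$ is $j$-Lipschitz. Write $\|t\|_{\mathbb Z}$ for the distance from $t$ to the nearest integer.

**Definition 3.1.** For $k\ge1$, let $\ell_k:=h_j$ if $k=j^2$, and $\ell_k(x):=N_{k,0}\langle v_k,x\rangle$ if $k$ is not a square. Define
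$$\psi_k(x):=\ell_k(x)+\sum_{i=1}^D2^{-ik}\|N_{k,i}x_i\|_{\mathbb Z},\qquad b_k(x):=\lfloor\psi_k(x)\rfloor\bmod2 .$$
Let $\mathcal P_k$ be the partition induced by $(b_1,\dots,b_k)$, with $\mathcal P_0=\{\mathbb R^D\}$. The *tree-Hilbert kernel* is the WRP kernel
$$K^{\mathsf{tr}}(x,z):=\sum_{k=0}^\infty2^k\,\mathbb I\{z\in\mathcal P_k[x]\}.$$

Note that $0\le\psi_k-\ell_k\le2^{-k}$. If $x\ne z$, infinitely many $j$ satisfy $h_j(x)\in(\frac14,\frac12)$ and $h_j(z)\in(\frac54,\frac32)$, so some bit separates $x$ from $z$. Hence $K^{\mathsf{tr}}$ is finite off the diagonal and infinite on it.

For a kernel $K\ge0$ and real labels, let $\hat m_n(x):=\hat u_n(x)/\sum_iK(x,X_i)$, with the conventions $\hat m_n(X_i):=Y_i$ and $0/0:=0$.

**Theorem 3.2.** *Let $K=K^{\mathsf{tr}}$. Suppose that $\mu$ is fibered and $Y$ is bounded. Then*

1. *$\hat m_n(x)\to m(x)$ in probability for $\mu$-almost every $x$;*
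2. *$\mathbb E\int|\hat m_n-m|\,d\mu\to0$.*

*In particular, the ensemble is interpolating-consistent for every fibered $\mu$.*

Every smooth manifold embeds in some $\mathbb R^D$. Restricting the partitions to the image therefore solves the main problem of [21] on every Riemannian manifold, without using its metric.

## 4 Proof of Theorem 3.2

The first subsection reduces consistency to a condition on cell masses. The second studies the bits along a single curve, and the third combines the two. The three lemmas are proved in full in the Appendix.

### 4.1 A weak law for singular weights

**Lemma 4.1.** *Let $V$ be a bounded random variable, and let $W=\sum_{k\ge0}W_k$ with $W_k\in\{0,2^k\}$. Put $a_k:=\mathbb EW_k$ and $A_k:=\sum_{j\le k}a_j$. Suppose that*
$$A_k\to\infty,\qquad a_k=o(A_k),\qquad\sum_{j\le k}\mathbb E[VW_j]=o(A_k).\tag{2}$$
*Then, for i.i.d. copies $(V^{(i)},W^{(i)})$ of $(V,W)$, the ratio $\sum_{i\le n}V^{(i)}W^{(i)}/\sum_{i\le n}W^{(i)}$ tends to $0$ in probability. Its denominator is positive with probability tending to one.*

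### 4.2 The bits along a curve

Fix $\gamma\in\mathcal C$ and let $T$ be uniform on $[0,1]$. Put $T_k:=r_k\lfloor T/r_k\rfloor$, and define the *rounded bits* $\tilde b_k:=b_k(\gamma(T_k))$. Note that $T_k$ determines $\tilde b_1,\dots,\tilde b_k$.

A curve running along the boundary of a cut could cross it at arbitrarily fine scales, so that an early bit predicts later ones. The sawtooth terms in $\psi_k$ prevent this.

**Lemma 4.2.** *There is $C_\gamma<\infty$ such that $\Pr\{b_k(\gamma(T))\ne\tilde b_k\}\le C_\gamma2^{-k}$ for all $k$.*

A striped cut halves any curve that crosses it transversally. In a window of fixed length, at most $D-1$ of the directions $v_k$ can be nearly orthogonal to a given tangent vector. This gives the next lemma.

**Lemma 4.3.** *Fix $w\ge1$. There are numbers $\varepsilon_k(\gamma)\in[0,1]$, Borel in $\gamma$ and tending to $0$, such that for all $\sigma\in\{0,1\}^w$,*
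$$\Pr\{(\tilde b_{k+1},\dots,\tilde b_{k+w})=\sigma\mid T_k\}\le2^{D-w}+\varepsilon_k(\gamma).$$

**Proposition 4.4.** *Let $\mu$ be fibered and put $a_k(x):=2^k\mu(\mathcal P_k[x])$. For $\mu$-almost every $x$ and every $w\ge1$,*
$$\limsup_{k\to\infty}\frac{a_{k+w}(x)}{a_k(x)}\le2^D.$$

*Proof.* Let $\mu\ll\nu$, where $\nu$ is the law of $\Gamma(T)$. For $\mu$-almost every $x$, the ratio $\mu(\mathcal P_k[x])/\nu(\mathcal P_k[x])$ tends to $\frac{d\mu}{d\nu}(x)\in(0,\infty)$. We may therefore assume $\mu=\nu$.

Write $b_k:=b_k(\Gamma(T))$ and $\tilde b_k:=b_k(\Gamma(T_k))$, and let $\mathcal G_k$ and $\tilde{\mathcal G}_k$ be their natural filtrations. Let $q_k$ be the probability of the realized prefix $(b_1,\dots,b_k)$, so that $q_k=\nu(\mathcal P_k[\Gamma(T)])$. Define $\tilde q_k$ in the same way from the rounded bits.

Since $\tilde{\mathcal G}_k\subseteq\sigma(\Gamma,T_k)$, Lemma 4.3 gives
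$$\tilde q_{k+w}/\tilde q_k\le2^{D-w}+\mathbb E[\varepsilon_k(\Gamma)\mid\tilde{\mathcal G}_k].$$
The last term tends to $0$ almost surely by Hunt's lemma. It remains to show that $q_k/\tilde q_k$ has a limit in $(0,\infty)$ almost surely.

Apply Lemma 4.2 and the Borel–Cantelli lemma conditionally on $\Gamma$. They show that $\{k:b_k\ne\tilde b_k\}$ is almost surely finite. For a finite set $J$, let $\Omega_J$ be the event that this set equals $J$. Within $\Omega_J$, each of the two prefixes of length $k$ determines the other. Therefore
$$q_k\Pr(\Omega_J\mid\mathcal G_k)=\tilde q_k\Pr(\Omega_J\mid\tilde{\mathcal G}_k)\quad\text{almost surely on }\Omega_J .$$
Both conditional probabilities converge, and their limits are almost surely positive on $\Omega_J$. There are only countably many $J$, so the claim follows. ∎

### 4.3 Completing the proof of Theorem 3.2

We verify (2) for $\mu$-almost every $x$, with $W_k:=2^k\mathbb I\{X\in\mathcal P_k[x]\}$ and $V:=Y-m(x)$. Here $\mathbb EW_k=a_k(x)$.

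For $t>0$, consider the binary words whose cell has mass less than $t2^{-k}$, where $k$ is the word's length. Those that are minimal in the prefix order form a prefix-free set. Kraft's inequality thus gives $\mu\{x:\inf_ka_k(x)<t\}\le t$. Hence $\inf_ka_k>0$, and so $A_k\to\infty$, almost everywhere.

By Proposition 4.4, for every $w_0$,
$$\liminf_k\frac{A_k}{a_k}\ge\sum_{w=1}^{w_0}\liminf_k\frac{a_{k-w}}{a_k}\ge w_02^{-D}.$$
Thus $a_k=o(A_k)$.

Finally, $\mathbb E[VW_k]/a_k$ is the average of $m-m(x)$ over $\mathcal P_k[x]$, which tends to $0$. As $A_k\to\infty$, the third condition in (2) follows.

Lemma 4.1 now proves part 1. Part 2 follows by dominated convergence, since $|\hat m_n|\le\|Y\|_\infty$. For binary labels, $\mathrm{sgn}\,\hat u_n=\mathrm{sgn}\,\hat m_n$, and so $\mathcal E_n\le\mathbb E\int|\hat m_n-m|\,d\mu$. ∎

## 5 Distributions without manifold structure

If the kernel need not come from partitions, a mild moment condition can replace the geometric hypothesis.

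**Theorem 5.1.** *There is a symmetric fixed kernel $K\ge0$ on $\mathbb R^D$, infinite on the diagonal, for which the conclusions of Theorem 3.2 hold whenever $Y$ is bounded and*
$$\mathbb E\Big[\Big(\log^+\frac1{\|X_1-X_2\|}\Big)^{1+\epsilon}\Big]<\infty\quad\text{for some }\epsilon>0.\tag{3}$$

For example, (3) holds if all balls of radius $r$ have mass at most $Cr^s$, however small $s>0$ may be.

*Proof.* **Construction.** For $k\ge1$, let $L_k:=2^{k^2}$. Divide the box $[-k,k)^D$ into *fine* dyadic cubes of side $2^{-L_k}$, and let $F_k$ be their number. Group them into *coarse* dyadic cubes of side $2^{-\lfloor\log_2\log_2(k+1)\rfloor}$. Put
$$s_k:=\lceil4\cdot16^k(1+\log(2F_k+1))\rceil=O(16^kL_k).$$

We claim that there is a symmetric matrix $g_k$, indexed by the fine cubes and with entries in $\{0,2^k\}$, such that
$$\Big|\sum_{Q,Q'}\alpha_Q\beta_{Q'}\big(g_k(Q,Q')-1\big)\Big|\le2^{-k}\tag{4}$$
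whenever $\|\alpha\|_1,\|\beta\|_1\le1$ and $\|\alpha\|_\infty,\|\beta\|_\infty\le1/s_k$.

By convexity, it suffices to check vectors with at most $s_k$ nonzero entries, each equal to $\pm1/s_k$. There are at most $(2F_k+1)^{2s_k}$ pairs of these. Choose the entries on and above the diagonal independently, equal to $2^k$ with probability $2^{-k}$. For one pair of vectors, the sum in (4) is a sum of at most $s_k^2$ independent centered terms, each with range at most $2^{k+1}/s_k^2$. By Hoeffding's inequality, (4) fails with probability at most $2\exp(-s_k^2/(2\cdot16^k))$. The union bound is at most $2e^{-2s_k}<1$, which proves the claim.

Fix these matrices and regard them as functions of pairs of points. Let $C_k[x]$ be the coarse cube containing $x$, taken to be empty if $x$ is outside the box. For $x\ne z$, define
$$K(x,z):=\sum_{k\ge1}g_k(x,z)\,\mathbb I\{z\in C_k[x]\},$$
and put $K(x,x):=\infty$. The sum is finite because the coarse cubes shrink.

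**Consistency.** Assume (3) and, after scaling, $|Y|\le1$. Let $Z_k$ be the union of the fine cubes of mass greater than $1/s_k$. By Markov's inequality,
$$\mu(Z_k)\le s_k\sum_Q\mu(Q)^2\le s_k\Pr\{\|X_1-X_2\|\le\sqrt D\,2^{-L_k}\}=O(16^kL_k^{-\epsilon}).$$
For Borel $f$ with $|f|\le1$, let $e_k^f(x):=\int_{C_k[x]}(g_k(x,z)-1)f(z)\,\mu(dz)$. This function is constant on fine cubes.

In each coarse cube, apply (4) to the fine cubes outside $Z_k$, with $\alpha_Q=\mu(Q)\,\mathrm{sgn}\,e_k^f(Q)$ and $\beta_Q=\int_Qf\,d\mu$. Bound the pairs involving $Z_k$ using $|g_k-1|\le2^k$. This gives
$$\int|e_k^f|\,d\mu\le\big(2k\log_2(k+1)\big)^D2^{-k}+2^{k+1}\mu(Z_k).$$
The right side is summable in $k$. Hence $\sum_k(|e^1_k(x)|+|e^m_k(x)|)<\infty$ for $\mu$-almost every $x$.

Within a dyadic unit cube, the maximal dyadic cubes $C$ with $\mu(C)<t\,\mathrm{vol}(C)$ have total mass at most $t$. So for almost every $x$ there is $c_x>0$ with $\mu(C_k[x])\ge c_x(\log_2(k+1))^{-D}$ for all large $k$. In particular, $\sum_k\mu(C_k[x])=\infty$.

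Take $W_0:=0$, $W_k:=g_k(x,X)\mathbb I\{X\in C_k[x]\}$ and $V:=Y-m(x)$. Then
$$a_k=\mu(C_k[x])+e_k^1(x),\qquad\mathbb E[VW_k]=\int_{C_k[x]}(m-m(x))\,d\mu+e_k^m(x)-m(x)e_k^1(x).$$
Thus $a_k$ is bounded and $A_k\to\infty$. The last integral is $o(\mu(C_k[x]))$ by martingale convergence. So (2) holds, and we conclude as in Section 4.3. ∎

## 6 The manifold-Hilbert kernel as an ensemble

When the manifold is known, one may prefer the geodesic kernel of [21]. Its ensemble representation extends to all manifolds because its singularity is not integrable.

**Theorem 6.1.** *Let $M$ be a connected Riemannian manifold of dimension $d\ge1$. Let $\varphi:(0,\infty)\to(0,\infty)$ be continuous and nonincreasing, with*
$$\int_0^1\varphi(r)\,r^{d-1}\,dr=\infty.\tag{5}$$
*Then $K=\varphi(\mathrm{dist}_M)$, set to $+\infty$ on the diagonal, is the kernel of a WRP with countably many Borel partitions. These are locally finite, and hence finite if $M$ is compact.*

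*Proof.* Cover $M$ by a locally finite family of relatively compact patches with bi-Lipschitz charts. Make the patches disjoint, rescale the charts, and pull back the dyadic cubes. We obtain nested, locally finite Borel partitions $\mathcal Q_j$ with cells of diameter at most $2^{-j}$. Each fixed cell contains $O(2^{jd})$ cells of $\mathcal Q_j$.

Let $\mathcal S$ be the set of finite nonnegative combinations of kernels $\mathbb I\{z\in\mathcal P[x]\}$, where each $\mathcal P$ is a coarsening of some $\mathcal Q_j$. All inequalities below are meant off the diagonal.

**Step 1: one rectangle.** Let $U\ne V$ be cells of $\mathcal Q_k$, and let $I_{UV}$ be the indicator of $(U\times V)\cup(V\times U)$. We claim that for every $\epsilon>0$, some $G\in\mathcal S$ satisfies
$$I_{UV}\le G\le I_{UV}+\epsilon K.\tag{6}$$

Take $k<j\le J\le J'$. For each pair of $\mathcal Q_j$-cells $U'\subseteq U$ and $V'\subseteq V$, form the partition consisting of $U'\cup V'$ and the $\mathcal Q_{J'}$-cells outside it. Let $G_j$ be the sum of the kernels of these partitions. If $U$ and $V$ each contain at most $C2^{jd}$ cells of $\mathcal Q_j$, then
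$$I_{UV}\le G_j\le I_{UV}+C2^{jd}\,\mathbb I\{\mathrm{dist}\le2^{-j}\}+C^24^{Jd}\,\mathbb I\{\mathrm{dist}\le2^{-J'}\}.$$

Put $\Delta_j:=\varphi(2^{-j})-\varphi(2^{1-j})\ge0$. Condition (5) gives $\sum_{j\ge0}2^{-jd}\varphi(2^{-j})=\infty$, and this sum is at most $2\varphi(1)+2\sum_{j\ge1}2^{-jd}\Delta_j$. Hence $\Lambda_J:=\sum_{k<j\le J}2^{-jd}\Delta_j\to\infty$. Define
$$G:=\Lambda_J^{-1}\sum_{k<j\le J}2^{-jd}\Delta_jG_j.$$
By telescoping, $\sum_{j>k}\Delta_j\mathbb I\{\mathrm{dist}\le2^{-j}\}\le K$. Therefore
$$I_{UV}\le G\le I_{UV}+\Big(\frac C{\Lambda_J}+\frac{C^24^{Jd}}{\varphi(2^{-J'})}\Big)K.$$
Since $\varphi(0+)=\infty$, choosing first $J$ and then $J'$ large proves (6).

**Step 2: reducing a remainder.** Suppose $R=K-S$, where $S\in\mathcal S$ and $R\ge\delta K$ for some $\delta>0$. Let $E$ be a compact set of off-diagonal pairs. We claim that some $S'\in\mathcal S$ satisfies $S'\le\frac34R$ everywhere and $S'\ge\frac14R$ on $E$.

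For large $k$, the function $S$ is constant on every product of $\mathcal Q_k$-cells. Also, $K$ is uniformly continuous and bounded away from zero near $E$. So for large $k$, each of the finitely many products $U\times V$ meeting $E$ has $U\ne V$ and $\sup_{U\times V}R\le2\inf_{U\times V}R$.

Sum the kernels from (6) over these unordered pairs, with coefficients $\frac12\inf_{U\times V}R$, and call the result $S'$. Then $S'\ge R/4$ on $E$. For small $\epsilon$, we also have $S'\le R/2+\delta K/4\le\frac34R$.

**Step 3: iteration.** Start with $S=0$ and repeat Step 2 along increasing compact sets that exhaust the off-diagonal pairs. This is possible because $R-S'\ge\delta K/4$. At any fixed pair, the remainder eventually shrinks by a factor of at most $3/4$ at each stage. The kernels $S'$ therefore sum to $K$ off the diagonal. On the diagonal their sum is the total weight of the partitions, which is at least $\sup_{x\ne z}K(x,z)=\infty$. ∎

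Wang and Scott [21, Theorem 3.2] proved that $\mathrm{dist}_M^{-d}$ is consistent for every density on a complete connected manifold. Taking $\varphi(r)=r^{-d}$ gives the following.

**Corollary 6.2.** *On every complete connected Riemannian manifold, the manifold-Hilbert classifier is a WRP ensemble that is interpolating-consistent for all marginals with a density.*

## 7 Limits of fixed kernels

In this section $K$ is any fixed kernel on a Polish space. It need not be symmetric, nonnegative or singular.

**Theorem 7.1.** *Suppose $K$ is consistent for $\mu$, and fix any law of $(X,Y)$ with marginal $\mu$. Then the walk $\hat u_n(x)$ oscillates for $\mu$-almost every $x$ with $|m(x)|<1$. If the problem is noisy, meaning $\mu\{0<|m|<1\}>0$, then*
$$\sum_{n=1}^\infty\frac{\mathcal E_n}n=\infty .$$

In particular, a consistent fixed kernel cannot have $\mathcal E_n=O((\log n)^{-1-\epsilon})$ on even one noisy problem. Neither smoothness nor a margin condition helps.

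*Proof.* The step of the walk at $x$ is $\xi=YK(x,X)$. The points $x$ with $K(x,\cdot)=0$ almost everywhere form a null set, because the constant label $-1$ would be misclassified there.

Suppose the first assertion fails. After possibly replacing $Y$ by $-Y$, there are $\epsilon>0$ and a set $S\subseteq N:=\{|m|\le1-2\epsilon\}$ of positive measure on which the walk tends to $+\infty$.

For Borel $B\subseteq N$, change the labels on $B$ to $-1$ and denote the new step by $\xi_B$. Fix a countable base of open sets. We claim that every $x\in S$ has a basic neighborhood $U$ such that the walk with step $\xi_{N\cap U}$ still tends to $+\infty$.

*Case $\mathbb E|\xi|<\infty$.* Here $\mathbb E\xi>0$. Moreover, $\mathbb E|\xi-\xi_{N\cap U}|\le2\int_U|K(x,z)|\,\mu(dz)$, which tends to $0$ as $U$ shrinks to $x$. So the mean stays positive for small $U$.

*Case $\mathbb E|\xi|=\infty$.* We show that every $B\subseteq N$ works. On $N$, both labels have conditional probability at least $\epsilon$. Hence $\Pr\{X\in N,\,|\xi|>t\}\le\epsilon^{-1}\Pr\{\xi<-t\}$ for $t\ge0$. Writing $H_+^B(t):=\mathbb E\min(\xi_B^+,t)$, we obtain
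$$\Pr\{\xi_B<-t\}\le(1+\epsilon^{-1})\Pr\{\xi<-t\},\qquad H_+^B\ge H_+-\epsilon^{-1}H_-.\tag{7}$$

Let $\rho(t):=t/H_+(t)$ for $t>0$, and $\rho(0):=0$. This function is nondecreasing because $H_+$ is concave. Erickson's criterion gives $H_+(t)\to\infty$ and $\mathbb E\rho(\xi^-)<\infty$. Since $\min(\xi^-,t)/H_+(t)\le\rho(\xi^-)$, dominated convergence gives $H_-(t)/H_+(t)\to0$.

By (7), $H_+^B(t)\ge H_+(t)/2$ for large $t$, so $\mathbb E\xi_B^+=\infty$. Concavity of $H^B_+$ and the bound $H_+(t)\le t$ then give $H_+^B\ge cH_+$ on $(0,\infty)$ for some $c>0$. Therefore
$$\mathbb E\big[\xi_B^-/H_+^B(\xi_B^-);\,\xi_B<0\big]\le c^{-1}\mathbb E\rho(\xi_B^-)\le c^{-1}(1+\epsilon^{-1})\mathbb E\rho(\xi^-)<\infty.$$
Erickson's criterion proves the claim.

As the base is countable, one $U$ works for a set of $x\in S\cap U$ of positive measure. In the modified problem these points have label $-1$, yet the prediction is eventually $+1$. This contradicts consistency.

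Finally, apply Spitzer's criterion to an oscillating walk and to its negative. Both $\sum_n\Pr\{\hat u_n(x)<0\}/n$ and $\sum_n\Pr\{\hat u_n(x)>0\}/n$ diverge. Integrating against $|m|\,d\mu$ proves the second assertion. ∎

**Corollary 7.2.** *If $K$ is consistent for $\mu$, then $\int|K(x,z)|\,\mu(dz)=\infty$ for $\mu$-almost every $x$.*

*Proof.* Apply Theorem 7.1 with $m=\frac12\mathbb I_U$, for $U$ in a countable algebra generating the Borel sets. An oscillating walk with integrable steps has mean zero. So at almost every $x$ where $K(x,\cdot)$ is integrable, $\int_UK(x,z)\,\mu(dz)=0$ for all such $U$. Then $K(x,\cdot)=0$ almost everywhere, and we saw above that such $x$ form a null set. ∎

Applied to a bounded, compactly supported density, this shows that (5) is necessary for consistency. Thus Theorem 6.1 makes an ensemble of *every* positive, continuous, nonincreasing radial kernel that is consistent for all densities.

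The next result shows that the divergence condition in Theorem 7.1 cannot be strengthened.

**Proposition 7.3.** *Let $c_n\in(0,1]$ decrease to $0$ with $\sum_nc_n/n=\infty$. Some WRP on $[0,1)$ is interpolating-consistent for the uniform marginal and has $\mathcal E_n=O(c_n+n^{-1/2})$ whenever $\inf m>0$.*

*Proof.* Let $\mathcal D_k$ be the partition into dyadic intervals of length $2^{-k}$. Put $a_0:=1$ and $a_k:=c_{4^k}A_{k-1}$, where $A_k:=\sum_{j\le k}a_j$. By Cauchy condensation $\sum_kc_{4^k}=\infty$, so $A_k\to\infty$. The kernel $K(x,z):=\sum_k2^ka_k\mathbb I\{z\in\mathcal D_k[x]\}$ is therefore infinite exactly on the diagonal.

Given $n\ge2$, choose $k$ with $n/c_n\le2^k<2n/c_n$. Let $W'$ be the series for $K(x,X)$ truncated at level $k$. With probability at least $1-c_n$, no training point lies in $\mathcal D_k[x]$, and then truncation does not change $\hat u_n(x)$. Use Minkowski's inequality and split the sum according to whether $4^j<n$:
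$$\|W'\|_2\le\sum_{j\le k}a_j2^{j/2}\le CA_k\big(n^{1/4}+c_n2^{k/2}\big).$$
So the truncated score divided by $nA_k$ has variance $O(n^{-1/2}+c_n)$. Its mean is a weighted average of the cell averages of $m$, with weights $a_j/A_k$. This mean tends to $m(x)$ almost everywhere and is always at least $\inf m$. Chebyshev's inequality gives both assertions. ∎

Lastly, some restriction on $\mu$ is needed in Theorems 3.2 and 5.1.

**Theorem 7.4.** *On an uncountable Polish space, no fixed kernel is consistent for every nonatomic marginal.*

*Proof.* The space contains a Cantor set. We use three facts about a Cantor set $C$ [16, Theorems 8.38, 19.1, 19.7].

- A Borel function on $C^2$ has a continuous restriction to some comeager set.
- (Mycielski–Kuratowski) Every comeager subset of $C^2$ contains all pairs of distinct points of some Cantor subset.
- (Galvin) Every symmetric Borel two-coloring of pairs of distinct points is constant on the pairs from some Cantor subset.

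The first two facts give a Cantor set $C_0$ on which $K$ is continuous off the diagonal. In particular, $K$ is bounded on products of disjoint compact subsets of $C_0$.

Suppose $K$ is consistent for all nonatomic marginals, and put $K^*(x,z):=\max(|K(x,z)|,|K(z,x)|)$. Every Cantor set carries a nonatomic measure. So by Corollary 7.2, $K^*$ is unbounded on its pairs of distinct points. By Galvin's theorem, for every $L$, each Cantor set has a Cantor subset on whose distinct pairs $K^*>L$.

Starting from $C_0$, we build $2^k$ disjoint Cantor sets at stage $k$. Inside each set of the previous stage, choose two disjoint Cantor subsets of diameter at most $2^{-k}$. Let $L_k$ bound $|K|$ between different chosen sets. Then shrink each chosen set so that $K^*>2^kL_k$ on its distinct pairs.

Let $\mu$ give mass $2^{-k}$ to each set of stage $k$. This measure has no atoms. Let $Y$ be independent of $X$ with $\Pr\{Y=1\}=2/3$, and take $n=2^k$.

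With probability $(1-1/n)^{n-1}\ge1/e$, exactly one training point $X_i$ lies in the stage-$k$ set of the test point $X$. Given this event and the index $i$, the points $X$ and $X_i$ are exchangeable. So $|K(X,X_i)|>nL_k$ with conditional probability at least $1/2$. That one term then determines the prediction, which is $-1$ with probability at least $1/3$. Since $m\equiv1/3$, we get $\mathcal E_{2^k}\ge1/(18e)$ for every $k\ge1$, a contradiction. ∎

## 8 Discussion

A fixed interpolating ensemble does not need to know the manifold or its dimension, and a fixed kernel can handle essentially arbitrary geometry under condition (3). The cost of fixing the rule in advance lies in the rate. By Theorem 7.1, an explanation of fast learning by consistent interpolating ensembles must use something absent from this model, such as dependence on the sample size, data-dependent partitions, or normalization within cells.

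Our constructions are not intended as practical algorithms. The cells of the tree are highly disconnected, and Theorem 3.2 comes with no rate. We do not know whether the kernel in Theorem 5.1 can be chosen to be a WRP kernel, or whether the exponent in (3) can be lowered.

## Appendix

### A.1 Proof of Lemma 4.1

For $k$ large enough that $A_k>0$, put $\beta_k:=2^k/A_k$. Then $\beta_{k+1}\le2\beta_k$. Since $a_k=o(A_k)$, we also have $\beta_{k+1}/\beta_k\to2$. Hence $\beta_k\to\infty$, and
$$\Pr\{W_j\ne0\text{ for some }j>k\}\le\sum_{j>k}2^{-j}a_j=\sum_{j>k}\frac{a_j/A_j}{\beta_j}=o(1/\beta_k).$$

Fix $\delta>0$, and let $k=k(n)$ be the largest index with $\beta_k\le\delta n$. Then $k\to\infty$ and $n<2\beta_k/\delta$. So, with probability tending to one, all $n$ copies of $W$ agree with their truncations $W':=\sum_{j\le k}W_j$.

We have $\mathbb EW'=A_k$ and $W'\le2^{k+1}$, and hence $\mathbb EW'^2\le2^{k+1}A_k$. Divide the truncated numerator and denominator by $nA_k$. The denominator then has mean $1$ and variance at most $2\beta_k/n\le2\delta$. The numerator has mean $o(1)$ by (2), and variance at most $2\delta\|V\|_\infty^2$.

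Fix $t>0$, and consider the event that the denominator is below $1/2$ or the ratio exceeds $t$ in absolute value. By Chebyshev's inequality, its probability has limit superior at most $8\delta+32\delta\|V\|_\infty^2/t^2$. Letting $\delta\to0$ proves the lemma. ∎

### A.2 Proof of Lemma 4.2

Constants $C$ depend only on $\gamma$ and $D$. The function $\psi_k$ is $2DN_{k,D}$-Lipschitz. By (1),
$$|\psi_k(\gamma(T))-\psi_k(\gamma(T_k))|\le C2^{-\kappa k}.$$
If the two bits differ, an integer lies between these two values. It therefore suffices to bound the measure of
$$E_k:=\{t:\|\psi_k(\gamma(t))\|_{\mathbb Z}\le C2^{-\kappa k}\}.$$

Since $\gamma'$ is continuous and nonzero, $[0,1]$ splits into finitely many intervals, on each of which some $|\gamma_i'|$ is bounded away from zero. Fix one such interval and its index $i$, and make the bi-Lipschitz change of parameter $s=\gamma_i(t)$. Cut the range of $s$ at the multiples of $1/(2N_{k,i})$. This gives at most $CN_{k,i}$ pieces. On each piece:

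- the $i$-th sawtooth term of $\psi_k$ is affine in $s$, with slope $\pm2^{-ik}N_{k,i}$;
- $\ell_k$ and the sawtooth terms of index below $i$ vary by at most $CN_{k,i-1}/N_{k,i}=C2^{-\kappa k}$;
- the sawtooth terms of index above $i$ sum to at most $2^{-(i+1)k}$.

Because $i+1\le\kappa$, the function $\psi_k$ is within $C2^{-(i+1)k}$ of an affine function $h(s)$ with that slope. On $E_k$ we thus have $\|h(s)\|_{\mathbb Z}\le C2^{-(i+1)k}$. The range of $h$ on the piece has length less than one. So the piece meets $E_k$ in a set of $s$-measure at most
$$\frac{2C2^{-(i+1)k}}{2^{-ik}N_{k,i}}=\frac{2C2^{-k}}{N_{k,i}}.$$
Summing over the pieces and the intervals proves the lemma. ∎

### A.3 Proof of Lemma 4.3

We may assume $w>D$, as the bound is trivial otherwise. The numbers $t_{k+1},\dots,t_{k+w}$ are separated by at least $\min_{1\le p\le w}\|p\sqrt2\|_{\mathbb Z}>0$. The $D\times D$ Vandermonde matrices with nodes in $[0,1]$ and this separation form a compact set of invertible matrices. Hence there is $\delta>0$, independent of $k$, with the following property: for each $v\ne0$, at most $D-1$ indices $j\in(k,k+w]$ satisfy $|\langle v_j,v\rangle|<\delta\|v\|$.

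Condition on $T_k$, so that $T$ is uniform on a dyadic interval $I$ of length $r_k$, and let $v:=\gamma'(T_k)$. Call $j\in(k,k+w]$ *good* if it is not a square and $|\langle v_j,v\rangle|\ge\delta\|v\|$. For large $k$ the window contains at most one square, so at least $w-D$ indices are good. Below, $o(1)$ refers to $k\to\infty$ and is uniform over the intervals and indices involved.

Let $j$ be good, and let $I'\subseteq I$ be a dyadic interval of length $r_{j-1}$. The derivative $\gamma'$ is uniformly continuous and bounded away from zero. Therefore, on $I$,
$$(\ell_j\circ\gamma)'=N_{j,0}\langle v_j,v\rangle\,(1+o(1)).$$
Given $T\in I'$, the density of $\ell_j(\gamma(T))$ is thus within a factor $1+o(1)$ of the uniform density on an interval. By (1), that interval has length at least $cN_{j,0}r_{j-1}=c2^{\kappa^2j}$, where $c>0$ depends only on $\gamma$ and $w$. Moreover,
$$|\psi_j(\gamma(T_j))-\ell_j(\gamma(T))|\le2^{-j}+CN_{j,0}r_j=o(1).$$
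It follows that each value of $\tilde b_j$ has conditional probability $\frac12+o(1)$ given $T\in I'$.

The bits $\tilde b_1,\dots,\tilde b_{j-1}$ are constant on $I'$. Conditioning successively, and bounding the factors at the other indices by one, each pattern $\sigma$ has conditional probability at most $(\frac12+o(1))^{w-D}$.

Define $\varepsilon_k(\gamma)$ as the positive part of the largest excess of this probability over $2^{D-w}$, taken over the finitely many $I$ and $\sigma$. It is Borel in $\gamma$, lies in $[0,1]$, and tends to $0$. ∎
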